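# MEAN GEODESIC DISTANCES DETERMINE THE LAW FOR $C^1$-GENERIC METRICS ON CLOSED MANIFOLDS OF DIMENSION AT LEAST TWO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mean geodesic distances to landmarks are among the simplest features for detecting a distributional change on a manifold. On the circle and the round sphere they miss an infinite-dimensional space of changes. We show that this loss is exceptional in the sense of Baire category. On every closed connected manifold of dimension $m\ge2$, and for a generic $C^k$ metric with $1\le k\le m/2$, the mean distance function determines every Borel probability law. For larger finite $k$, a generic metric reveals every change with a bounded density in $H^s$, where $s>k-(m+1)/2$. A generic $C^\infty$ metric reveals every change with a real-analytic density. The same statements hold for the Fréchet function and for geodesic Gaussian and Laplace profiles. Consequently, for independent observations, a permutation scan of a growing landmark dictionary detects and localizes every such fixed interior change without diffusion features. The proof uses the cut locus to show that geodesic directions determine the law, and then encodes directions in distances by a small random change of metric. The case of generic $C^\infty$ metrics and arbitrary laws remains open.

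## 1 INTRODUCTION

Wind directions at two stations form a point on a torus, the attitude of a satellite is a rotation, and events recorded on an organ lie on a surface with no symmetry. To monitor such data, one can choose landmarks and follow the average geodesic distance from the observations to each of them. This needs no embedding, bandwidth or Laplace eigenfunctions. It can detect a change only if some mean distance changes, so the first question is whether mean distances determine the law.

In Euclidean space they do. This fact underlies geometric quantiles (Koltchinskii, 1997) and energy segmentation (Matteson and James, 2014), and it extends to spaces of strong negative type, including Hilbert and real hyperbolic spaces (Lyons, 2013; 2014). That route largely fails on closed manifolds. In dimension at least two, negative type forces simple connectivity (Hjorth et al., 2002; Venet, 2016). Among compact symmetric spaces it holds only for round spheres (Kokkendorff, 2007), and these do not have strong negative type (Lyons, 2020). Geodesic Gaussian kernels meet similar obstructions to positive definiteness (Feragen et al., 2015; Li, 2023).

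Change-point methods therefore either target selected summaries (Dubey and Müller, 2020) or use richer features, such as whole distance distributions (Dubey and Zheng, 2026). Anonymous (2027), the starting point of this paper, combines landmark distances with diffusion features. That work proves consistency of the distance channel whenever its mean contrast is nonzero, and it shows that on the circle the contrast vanishes at every even frequency. It leaves open whether such blindness is typical. The distance operator has also been studied through its spectrum (Maria et al., 2019) and through measures with constant potential (Steinerberger, 2026). We know of no earlier injectivity theorem for it on closed manifolds of arbitrary topology.

We prove that, in every dimension $m\ge2$, mean distances determine all laws for a generic $C^k$ metric with $1\le k\le m/2$. For smoother metrics we obtain the same conclusion for correspondingly smoother changes. Positive definiteness plays no role, so any smooth profile of the distance whose derivative does not vanish on $(0,\infty)$ can be used. In particular the result covers the Fréchet function $a\mapsto\mathbb E\,d(a,Z)^2$. In Euclidean space this function records only the mean and total variance, and on a product torus it depends only on the marginals.

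Generic injectivity of ray transforms is usually proved by combining analytic continuation with an elliptic stability estimate (Frigyik et al., 2008). No such estimate is available here, because the distance is singular along the cut locus as well as on the diagonal. Our argument has two other steps. First, a perturbation of one geodesic moves the point where a competing geodesic stops minimizing, and this shows that geodesic directions generically determine the law. Second, many small random bumps in the metric make nonlinear functions of these directions recoverable from linear combinations of distances.

Section 2 defines the features and the scan, Section 3 states the results, and Section 4 gives exact examples. The appendices contain the proofs.

## 2 GEOMETRIC FEATURES AND THE LANDMARK SCAN

### 2.1 Model and feature contrasts

Throughout, $\mathcal M$ is a closed connected smooth manifold of dimension $m\ge2$. For $k\in\{1,2,\dots,\infty\}$, let $\mathcal G^k$ be the Baire space of $C^k$ Riemannian metrics with the $C^k$ topology. A property is *generic* if it holds on a countable intersection of open dense sets. Densities and Sobolev norms refer to a fixed smooth reference metric.

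Fix a *profile* $\varphi\in C^\infty([0,\infty))$ with $\varphi'(t)\ne0$ for all $t>0$. Examples are $t$, $t^2$, $e^{-t/\sigma}$ and $e^{-t^2/\sigma^2}$. Let $d_g$ be the length distance of $g$. The *potential* of a finite signed Borel measure $\nu$ is

$$U_g\nu(a)=\int\varphi(d_g(a,x))\,\mathrm d\nu(x).$$

For a change from $P$ to $Q$, the mean contrast at the landmark $a$ is $U_g(P-Q)(a)$. We say that $g$ *identifies* a class of signed measures if no nonzero member has constant potential. When $P-Q$ is a nonzero member of the class, some landmark therefore has a nonzero contrast.

Let $V_g\subset C(\mathcal M)$ be the closed linear span of the differences $\varphi(d_g(a,\cdot))-\varphi(d_g(b,\cdot))$. Then $U_g\nu$ is constant exactly when $\nu$ annihilates $V_g$. By the Hahn–Banach theorem, $g$ identifies all finite signed measures if and only if $V_g=C(\mathcal M)$.

### 2.2 Standardization and calibration

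Observe independent $Z_1,\dots,Z_n$, with law $P$ up to time $\tau$ and law $Q$ afterward. Fix a trim $\eta\in(0,1/2)$ and assume $\eta n\le\tau\le(1-\eta)n$. For landmarks $a_1,\dots,a_L$, put

$$X_i=L^{-1/2}\big(\varphi(d_g(a_l,Z_i))\big)_{l\le L},\qquad \widehat v=\frac1n\sum_i\|X_i-\overline X\|^2,$$

$$T_n=\max_{\eta n\le j\le(1-\eta)n}\frac{n\,\|\sum_{i\le j}(X_i-\overline X)\|^2}{\widehat v\,j(n-j)},\tag{1}$$

with $T_n=0$ when $\widehat v=0$. Let $\widehat\tau_n$ be the smallest maximizer. For $\varphi(t)=t$ this is the trace-standardized critic scan of Anonymous (2027). We calibrate it by the plus-one p-value from a fixed number $B$ of random permutations, where $(B+1)^{-1}\le\alpha$. The test has level at most $\alpha$ under every iid null (Hemerik and Goeman, 2018).

## 3 THEORETICAL RESULTS

### 3.1 Generic identifiability

In each part of the main theorem, one generic set of metrics serves all changes in the stated class at once.

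**Theorem 3.1.** *Let $\mathcal M$ be closed and connected, of dimension $m\ge2$, and fix a profile $\varphi$.*

*(i) If $1\le k\le m/2$, a generic $g\in\mathcal G^k$ identifies all finite signed Borel measures. In particular, $U_gP$, even up to an additive constant, determines the probability law $P$.*

*(ii) If $m/2<k<\infty$ and $s>k-(m+1)/2$, a generic $g\in\mathcal G^k$ identifies all signed measures with density in $L^\infty\cap H^s$.*

*(iii) If $\mathcal N$ is a countable union of bounded subsets of $C^\infty(\mathcal M)$, a generic $g\in\mathcal G^\infty$ identifies all signed measures with density in $\mathcal N$.*

Part (i) covers $C^1$ metrics in every dimension $m\ge2$, and $C^2$ metrics when $m\ge4$. Together with part (ii), it shows for every finite $k$ that a generic $C^k$ metric reveals all changes with $C^{k-1}$ density. Only the difference $P-Q$ needs this regularity. By Cauchy's estimates, part (iii) covers all densities that are real-analytic for a fixed analytic structure.

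### 3.2 Direction features and their recovery from distances

Let $g$ be smooth. For $a$ outside the null set $\operatorname{Cut}(x)\cup\{x\}$, let $\theta_g(a,x)\in T_a\mathcal M$ be the unit initial velocity of the minimal geodesic from $a$ to $x$. For $\psi\in C(T\mathcal M)$, define the *direction feature*

$$K_g\psi(x)=\int\psi(\theta_g(a,x))\,\varphi'(d_g(a,x))\,\mathrm{dvol}_g(a).\tag{2}$$

Since $\theta_g=-\nabla_ad_g$, a fibrewise linear function $\psi(\theta)=\langle Y,\theta\rangle$, with $Y$ a smooth vector field, gives

$$K_g\psi(x)=\int\varphi(d_g(a,x))\operatorname{div}Y(a)\,\mathrm{dvol}_g(a),\tag{3}$$

which lies in $V_g$. Nonlinear $\psi$ give a larger family. For this family no regularity restriction is needed.

**Theorem 3.2.** *For a generic $g\in\mathcal G^\infty$, the functions $K_g\psi$ are dense in $C(\mathcal M)$.*

With $\varphi(t)=t$, it follows that the laws of the directions $\theta_g(a,Z)$, for almost all $a$, generically determine the law of $Z$.

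The next result reproduces any direction feature from the distances of a nearby metric. Write $\mathcal B_s=\{q:\|q\|_\infty\le1,\ \|q\|_{H^s}\le1\}$.

**Proposition 3.3.** *Let $g$ be smooth, let $\psi\in C(T\mathcal M)$, and let $k\ge1$ be finite.*

*(i) If $k\le m/2$, there are smooth metrics $g_n\to g$ in $C^k$ and functions $G_n\in V_{g_n}$ with $\|G_n-K_g\psi\|_\infty\to0$.*

*(ii) If $k>m/2$ and $s>k-(m+1)/2$, there are smooth metrics $g_n\to g$ in $C^k$ and functions $G_n\in V_{g_n}$ with*

$$\sup_{q\in\mathcal B_s}\Big|\int(G_n-K_g\psi)\,q\,\mathrm{dvol}_g\Big|\to0.$$

The exponent $(m+1)/2$ comes from a comparison of signal and noise. The proof adds bumps of width $\rho$, height $\rho^r$ and random sign to the metric, and it weights nearby landmarks with the same signs. A bump changes a distance by an amount of order $\rho^{r+1}$ that depends on the direction of departure, and these changes add coherently. The unperturbed distances add incoherently, to order at most $\rho^{(m+3)/2}$. Directions dominate when $r<(m+1)/2$.

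### 3.3 Detection and localization

**Corollary 3.4.** *Consider the scan (1) in the model of Section 2.2.*

*(i) Suppose $P\ne Q$ are fixed and $g$ identifies a class containing $P-Q$. Draw $L_n\to\infty$ iid landmarks from a law of full support, independently of the data. Then the power tends to one and $(\widehat\tau_n-\tau)/n\to0$ in probability.*

*(ii) Suppose $g$ identifies all finite signed measures. For every $\varepsilon>0$ there is $\delta>0$ such that, for any fixed finite $\delta$-net of landmarks, both conclusions hold uniformly over $\tau$ and over all laws with $W_1(P,Q)\ge\varepsilon$.*

For the metrics of Theorem 3.1(i), the distance channel alone is thus consistent against every fixed change. Anonymous (2027) obtains this property from exact diffusion features or from the full Lipschitz class.

## 4 EXACT EXAMPLES

The following examples show that neither the dimension condition nor genericity can be dropped.

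**Circle and sphere.** Take $\varphi(t)=t$. On a round unit sphere, $d(a,x)+d(a,-x)=\pi$, so every centrally symmetric law has potential $\pi/2$. Every metric on the circle is round up to scale and isometry. Hence Theorem 3.1 has no analogue for $m=1$.

**Ellipsoid.** On a triaxial ellipsoid, the cut locus of an umbilic $u$ is the opposite umbilic $-u$ (Itoh and Kiyohara, 2004). Thus $d(u,\cdot)+d(-u,\cdot)$ is constant. By reflection symmetry the constant is the same for both pairs of umbilics. The uniform laws on the two pairs have the same mean distance to every landmark, so blindness is not confined to round metrics.

**Torus.** Take $\varphi(t)=t^2$ on a product of two circles. The squared distance is a sum over the factors, so every change of dependence with fixed marginals is invisible. By Theorem 3.1(iii), there are arbitrarily small $C^\infty$ perturbations of this metric under which all real-analytic changes become visible simultaneously.

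## 5 CONCLUSION

On closed manifolds of dimension $m\ge2$, landmark distances retain every distributional contrast for generic $C^k$ metrics with $1\le k\le m/2$. For smoother generic metrics they retain every sufficiently smooth contrast. This holds whatever the topology, including on manifolds that admit no metric of negative type.

We have not proved that a generic $C^\infty$ metric identifies all laws, or even all laws with smooth densities. The category argument also gives no rate for the retained contrast, and it does not decide whether a particular metric is identifying.

## APPENDIX

Section A collects cited facts and two lemmas. Sections B and C prove Theorem 3.2 and Proposition 3.3, and Section D deduces Theorem 3.1 and Corollary 3.4.

## A AUXILIARY LEMMAS AND NOTATION

For a smooth metric, $S\mathcal M$ is the unit tangent bundle, $\gamma_v$ is the geodesic with initial velocity $v$, and $c(v)$ is its cut time. The Jacobian of geodesic polar coordinates is $J(v,t)$. The cut time is continuous and symmetric: if $v=-\dot\gamma_\omega(c(\omega))$, then $c(v)=c(\omega)$. Each cut locus is closed and has volume zero.

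We use six published results.

**(F1)** Call $(a,x)$ a *cleave pair* if exactly two minimal geodesics join the points and the endpoints are conjugate along neither. For each $x$, $\mathcal H^{m-1}$-almost every $a\in\operatorname{Cut}(x)$ forms a cleave pair with $x$ (Hebda, 1987; Barden and Le, 1997).

**(F2)** A continuous surjection between compact metric spaces with finite fibres does not lower topological dimension. A compact metric space of topological dimension at least $j$ has positive $\mathcal H^j$ measure (Hurewicz and Wallman, 1941, Chapters VI–VII).

**(F3)** For a locally semiconcave function of $N$ variables, the set where the superdifferential has dimension at least $j$ has Hausdorff dimension at most $N-j$ (Alberti et al., 1992).

**(F4)** For a generic $g\in\mathcal G^\infty$, all closed geodesics are nondegenerate, so there are at most countably many (Anosov, 1983).

**(F5)** If $\operatorname{Ric}\ge-(m-1)\kappa^2$ with $\kappa>0$, then $\Delta d(\cdot,x)\le(m-1)\{\kappa+1/d(\cdot,x)\}$ in the sense of distributions. Also $J(v,t)/\sinh^{m-1}(\kappa t)$ is nonincreasing on $(0,c(v))$ (Petersen, 2016, Chapter 7).

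**(F6)** Let $\zeta$ be standard Gaussian in $\mathbb R^N$, and let $F:\mathbb R^N\to\mathbb R^N$ be bounded and Lipschitz. For $2\le p<\infty$, Meyer's inequality gives

$$\|\langle\zeta,F\rangle-\operatorname{tr}DF\|_{L^p}\le C_p\big(|\mathbb EF|+\big\|\,\|DF\|_{\rm HS}\big\|_{L^p}\big),$$

with $C_p$ independent of $N$ (Nualart, 2006, Proposition 1.5.8).

**Lemma A.1** (Stability). *Let $g_n,g$ be smooth with $g_n\to g$ in $C^1$, and let $a_n\to a$ and $x_n\to x$. Every sequence of minimal $g_n$-geodesics from $a_n$ to $x_n$ has a subsequence converging in $C^1$ to a minimal $g$-geodesic from $a$ to $x$. Moreover, $K_g\psi$ is continuous and $K_{g_n}\psi\to K_g\psi$ uniformly.*

*Proof.* Parametrize the geodesics on $[0,1]$. Their velocities are bounded, and so are their accelerations because the Christoffel symbols are bounded. The Arzelà–Ascoli theorem gives a $C^1$ limit along a subsequence. The limit is minimal because $d_{g_n}\to d_g$ uniformly.

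For almost every $a$ the minimal $g$-geodesic to $x$ is unique, so $\theta_{g_n}(a,x_n)\to\theta_g(a,x)$. Dominated convergence gives $K_{g_n}\psi(x_n)\to K_g\psi(x)$ whenever $x_n\to x$. This proves both remaining claims. □

The next proof adapts the convexity argument of Bernard and Contreras (2008).

**Lemma A.2** (Cleave pairs). *For a generic $g\in\mathcal G^\infty$, every point of $\mathcal M$ belongs to a cleave pair.*

*Proof.* For $\delta>0$, let $\mathcal Z_\delta$ consist of the metrics for which some two points are joined by $2m+2$ minimal geodesics with midpoints pairwise at least $\delta$ apart. This set is closed by Lemma A.1. We show that it has empty interior.

In such a configuration, each midpoint is at distance at least $\delta/2$ from each of the other geodesics. Indeed, a point at arclength $t$ from the midpoint of another geodesic is at distance at least $\max(t,\delta-t)$ from the first midpoint.

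Given $g$, take a smooth partition of unity $b_1,\dots,b_N$ with supports of diameter less than $\delta/8$. For small $p\in\mathbb R^N$, put

$$g_p=\Big(1+\sum_ip_ib_i\Big)^2g,\qquad E(p,a,x)=d_{g_p}(a,x)^2.$$

For a large fixed integer $l$, the function $E$ is the minimum of $l\sum_{j=1}^ld_{g_p}(y_{j-1},y_j)^2$ over chains with $y_0=a$ and $y_l=x$. Minimizing chains are equally spaced on minimal geodesics, with steps well below the injectivity radius. Freezing the interior points of such a chain gives a smooth function that touches $E$ from above, with uniformly bounded second derivatives. Hence $E$ is locally semiconcave. Each minimal geodesic $\gamma$ supplies a supergradient whose $p$-component is $2\sqrt E\,(\int_\gamma b_i\,\mathrm ds_g)_i$.

In the configuration above, each geodesic meets some $\{b_i>0\}$ that the others avoid. The $2m+2$ supergradients are therefore linearly independent, and the superdifferential has dimension at least $2m+1$. By (F3), such triples $(p,a,x)$ form a set of Hausdorff dimension at most $N-1$. Thus $g_p\notin\mathcal Z_\delta$ for almost every small $p$.

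Distinct minimal geodesics between two points have distinct midpoints. For $g$ outside $\bigcup_j\mathcal Z_{1/j}$, the continuous surjection $S_x\mathcal M\to\operatorname{Cut}(x)$, $\omega\mapsto\gamma_\omega(c(\omega))$, therefore has finite fibres for every $x$. By (F2), $\mathcal H^{m-1}(\operatorname{Cut}(x))>0$, and (F1) gives a cleave pair. □

## B PROOF OF THE DIRECTION THEOREM

*Proof of Theorem 3.2. Step 1: a generic closedness property.* Let $W_g$ be the closure of $\{K_g\psi:\psi\in C(T\mathcal M)\}$ in $C(\mathcal M)$. By Lemma A.1, $g\mapsto\operatorname{dist}(f,W_g)$ is an infimum of continuous functions on $\mathcal G^\infty$. It is upper semicontinuous, so it is continuous at a generic point. Apply this to a countable dense set of $f$, and note that the distance is one-Lipschitz in $f$. A generic $g$ then satisfies

$$g_n\to g\text{ in }C^\infty,\quad w_n\in W_{g_n},\quad\|w_n-w\|_\infty\to0\quad\Longrightarrow\quad w\in W_g.\tag{4}$$

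Fix such a $g$ that also satisfies Lemma A.2 and (F4), and fix $x_0\in\mathcal M$. We will construct a continuous $w$ with $w(x_0)\ne0$ and $wf\in W_g$ for every $f\in C^\infty(\mathcal M)$. Then $W_g$ contains all continuous functions supported near $x_0$, and a partition of unity gives $W_g=C(\mathcal M)$.

*Step 2: geometry near a cleave pair.* Choose a cleave pair $(a_0,x_0)$, with minimal geodesics $\gamma_1,\gamma_2:[0,t_0]\to\mathcal M$ from $a_0$ to $x_0$. By the inverse function theorem and Lemma A.1, there are neighborhoods $A\ni a_0$ and $O\ni x_0$ with the following property. For $(a,x)\in A\times O$ and smooth $g'$ sufficiently $C^4$-close to $g$, there are two $g'$-geodesics $\gamma_i^{g'}(a,x)$ near the $\gamma_i$, and every minimal $g'$-geodesic from $a$ to $x$ is one of them. Write $\ell_i^{g'}$ for their lengths and $\theta_i^{g'}$ for their unit initial velocities. We omit the superscript when $g'=g$.

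Let $\vartheta_a,\vartheta_x\in(0,\pi]$ be the angles between $\dot\gamma_1$ and $\dot\gamma_2$ at the two ends. Put

$$\Gamma=\{(a,x)\in A\times O:\ell_1=\ell_2\},\qquad\Gamma_x=\{a:(a,x)\in\Gamma\}.$$

Since $\nabla_a(\ell_1-\ell_2)=\theta_2-\theta_1\neq0$, each $\Gamma_x$ is a smooth hypersurface transverse to both geodesics. The same holds for the slices with $a$ fixed.

Let $v\in S_a\mathcal M$ be near $v_0=\dot\gamma_1(0)$, and let $t$ be near $t_0$. The segment $\gamma_v|_{[0,t]}$ is minimal exactly when $t\le\ell_2(a,\gamma_v(t))$. The $t$-derivative of $t-\ell_2(a,\gamma_v(t))$ at $(v_0,t_0)$ is $1-\cos\vartheta_x>0$. Thus $c$ is smooth near $v_0$, and

$$v\longmapsto(a,x(v)),\qquad x(v)=\gamma_v(c(v)),\tag{5}$$

is a local diffeomorphism from $S\mathcal M$ to $\Gamma$, with inverse $\theta_1$. Symmetrically, $c$ is smooth near $\omega_0=-\dot\gamma_1(t_0)$, and $\omega\mapsto\gamma_\omega(c(\omega))$ is a local diffeomorphism from $S_x\mathcal M$ to $\Gamma_x$.

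The points of $\Gamma_{x_0}$ near $a_0$ all form cleave pairs with $x_0$, and they correspond to an open set of directions at $x_0$. By (F4) and $m\ge2$, we may therefore choose $a_0$ so that $\gamma_1$ is not part of a closed geodesic. Then $\vartheta_a$ and $\vartheta_x$ are not both $\pi$.

*Step 3: a phase carried by the second geodesic.* Move $v_0$ along the geodesic flow. By the first variation formula, the pair (5) slides along the extension of $\gamma_1$, with speed $1$ at $a_0$ and speed $(1-\cos\vartheta_a)/(1-\cos\vartheta_x)>0$ at $x_0$. This varies $\gamma_2$ through geodesics. The normal part $Y$ of the variation field is nonzero at one end at least, because the angles are not both $\pi$.

Choose an interior point $z^\circ$ of $\gamma_2$ where $Y\ne0$. It does not lie on $\gamma_1$. Take coordinates $(z_1,\dots,z_m)$ centered at $z^\circ$ such that $\gamma_2$ is the $z_1$-axis, $\Sigma=\{z_1=0\}$ is orthogonal to it at $z^\circ$, and $\mathrm dz_2(Y)\ne0$.

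Let $\Phi(a,x)$ be the $z_2$-coordinate of the point where $\gamma_2(a,x)$ crosses $\Sigma$. Write $\Phi(v)=\Phi(a,x(v))$. After shrinking the neighborhoods, three properties hold.

(a) The derivative of $\Phi(v)$ along the geodesic flow does not vanish.

(b) The function $\Phi(\cdot,x)$ has no critical point on $\Gamma_x$.

(c) The function $\Phi(v)$ has no critical point on a fibre $S_a\mathcal M$.

Property (a) follows from $\mathrm dz_2(Y)\ne0$. For (b), sliding along the geodesics $\gamma_2(\cdot,x_0)$ maps $\Gamma_{x_0}$ locally diffeomorphically onto $\Sigma$. This is because both hypersurfaces are transverse to $\gamma_2$, and neither $a_0$ nor $z^\circ$ is conjugate to $x_0$ along it. Property (c) follows from the same argument with the endpoints exchanged, together with (5).

*Step 4: a negligible direction feature.* Choose a smooth $b\ge0$ on $S\mathcal M$ with $b(v_0)>0$ and sufficiently small support. For $f\in C^\infty(\mathcal M)$, set

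$$\psi_\lambda(v)=b(v)\,f(x(v))\cos\{\lambda\Phi(v)\},$$

and extend it continuously to $T\mathcal M$, vanishing over $\mathcal M\setminus A$. We claim that

$$\|K_g\psi_\lambda\|_\infty=O(\lambda^{-N})\quad\text{for every }N.\tag{6}$$

In polar coordinates about $x$,

$$K_g\psi_\lambda(x)=\int_{S_x\mathcal M}\int_0^{c(\omega)}\psi_\lambda(-\dot\gamma_\omega(t))\,\varphi'(t)J(\omega,t)\,\mathrm dt\,\mathrm d\omega.$$

By (a), we may integrate by parts $N$ times in $t$. The inner integral becomes

$$\operatorname{Re}\sum_{j=1}^N\lambda^{-j}\Big[A_j(\omega,t)\,e^{\mathrm i\lambda\Phi(-\dot\gamma_\omega(t))}\Big]_{t=0}^{t=c(\omega)}+O(\lambda^{-N}),$$

where the $A_j$ are smooth and supported where $-\dot\gamma_\omega(t)\in\operatorname{supp}b$.

At $t=0$ the phase is $\Phi(-\omega)$, which has no critical point on $S_x\mathcal M$ by (c). At $t=c(\omega)$, symmetry of the cut time confines the support to a compact set of $\omega$ near $\omega_0$. There $c$ is smooth, and the phase $\Phi(\gamma_\omega(c(\omega)),x)$ has no critical point on $S_x\mathcal M$ by (b). Repeated integration by parts in $\omega$ proves (6), uniformly in $x$.

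*Step 5: moving the cut locus.* Let $\beta\ge0$ be smooth and even, with support in $[-1,1]$ and integral one. Let $\chi$ be a cutoff equal to one near $z^\circ$. Choose its support, and then $A$, $O$ and $\operatorname{supp}b$, so small that all the geodesics $\gamma_1(a,x)$ avoid $\operatorname{supp}\chi$. Require also that each $\gamma_2(a,x)$ crosses $\Sigma$ in the interior of $\{\chi=1\}$, with slope $\sigma=\mathrm dz_2/\mathrm dz_1\in[-1,1]$. Define

$$h_\lambda(z)=\lambda\beta(\lambda z_1)\cos(\lambda z_2)\chi(z),\qquad\varepsilon_\lambda=\|K_g\psi_\lambda\|_\infty^{1/2}+e^{-\lambda},\qquad g_\lambda=(1+\varepsilon_\lambda h_\lambda)^2g.$$

By (6), $\varepsilon_\lambda$ decays faster than every power of $\lambda$. Hence $g_\lambda\to g$ in $C^\infty$. Also $\varepsilon_\lambda^{-1}K_g\psi_\lambda\to0$ uniformly.

The first geodesic and the metric on $A$ are unchanged. By the implicit function theorem, the second geodesic moves by $O(\|g_\lambda-g\|_{C^4})=O(\varepsilon_\lambda\lambda^5)$ in $C^1$. Length is stationary at a geodesic, so

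$$\ell_2^{g_\lambda}=\ell_2+\varepsilon_\lambda H_\lambda+O(\varepsilon_\lambda^2\lambda^{10}),\qquad H_\lambda(a,x)=\int_{\gamma_2(a,x)}h_\lambda\,\mathrm ds.$$

Along $\gamma_2(a,x)$ we have $z_2=\Phi+\sigma z_1+O(z_1^2)$. Substituting $t=\lambda z_1$ and using that $\beta$ is even gives

$$H_\lambda=R\cos(\lambda\Phi)+O(\lambda^{-1}),\qquad R(a,x)=\frac{\mathrm ds}{\mathrm dz_1}\Big|_\Sigma\int\beta(t)\cos(\sigma t)\,\mathrm dt>0.\tag{7}$$

For $v\in\operatorname{supp}b$, the perturbation changes only the point of $O$ at which $\gamma_v$ stops minimizing. Thus $K_{g_\lambda}\psi_\lambda-K_g\psi_\lambda$ vanishes outside a fixed compact subset of $O$. For $x\in O$ it equals

$$\int_A\psi_\lambda(\theta_1)\,\varphi'(\ell_1)\big[\mathbf 1\{\ell_1<\ell_2^{g_\lambda}\}-\mathbf 1\{\ell_1<\ell_2\}\big]\,\mathrm{dvol}_g(a).$$

Use $\ell_1-\ell_2$ as one coordinate on $A$. The functions $\psi_\lambda$ and $H_\lambda$ are bounded, with Lipschitz constants $O(\lambda^2)$. The last integral is therefore

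$$\varepsilon_\lambda\int_{\Gamma_x}\frac{\psi_\lambda(\theta_1)\,\varphi'(\ell_1)H_\lambda}{|\theta_1-\theta_2|}\,\mathrm d\mathcal H^{m-1}+O(\varepsilon_\lambda^2\lambda^{10}).$$

On $\Gamma_x$ we have $\psi_\lambda(\theta_1)=b(\theta_1)f(x)\cos\{\lambda\Phi(a,x)\}$. Insert (7) and write $\cos^2(\lambda\Phi)=\{1+\cos(2\lambda\Phi)\}/2$. By (b), the oscillating term integrates to $O(\lambda^{-1})$. Hence, uniformly on $\mathcal M$,

$$\varepsilon_\lambda^{-1}K_{g_\lambda}\psi_\lambda\longrightarrow wf,\qquad w(x)=\frac12\int_{\Gamma_x}\frac{b(\theta_1)\,\varphi'(\ell_1)R}{|\theta_1-\theta_2|}\,\mathrm d\mathcal H^{m-1},$$

with $w=0$ outside $O$. The function $w$ is continuous and does not depend on $f$. Since $\varphi'$ has a strict constant sign on $(0,\infty)$, we have $w(x_0)\ne0$. By (4), $wf\in W_g$. □

## C PROOF OF THE RECOVERY OF DIRECTIONS FROM DISTANCES

*Proof of Proposition 3.3.* Unlabelled geometric quantities refer to $g$. Constants in $\lesssim$ do not depend on $\rho$, $\zeta$ or $x$.

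*Step 1: a dense family of direction functions.* Let $h\in C^\infty(T\mathcal M)$ and a smooth radial function $\chi$ both be supported in $\{|y|<1\}$. For $\theta\in S_a\mathcal M$, put

$$\Psi(\theta)=\int_{T_a\mathcal M}\Delta\chi(y)\int_0^\infty h(y+t\theta)\,\mathrm dt\,\mathrm dy=\int_0^\infty(\chi*\Delta h)(t\theta)\,\mathrm dt.\tag{8}$$

Here the Laplacian and the convolution act in the fibre.

Take $h(t\theta)=e(t)Y(\theta)$, with $Y\in C^\infty(S\mathcal M)$, $e\in C_c^\infty(0,1)$ and $\int e(t)t^{-2}\,\mathrm dt=1$. As $\chi$ tends to the Dirac mass, $\Psi$ tends uniformly to

$$\int_0^\infty\Big\{\Big(e''+\frac{m-1}te'\Big)Y+\frac e{t^2}\Delta_SY\Big\}\mathrm dt=(\Delta_S+m-1)Y.$$

The fibrewise operator $\Delta_S+m-1$ is invertible on spherical harmonics of every degree except one. Smooth fibrewise polynomials are dense in $C(S\mathcal M)$. Hence sums of a function (8) and a smooth fibrewise linear function are dense.

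For the linear part, replacing $d_g$ by $d_{g_n}$ in (3) gives elements of $V_{g_n}$ that converge uniformly whenever $g_n\to g$. By a diagonal argument, it suffices to treat $\psi=\Psi$ with $h$ and $\chi$ fixed.

*Step 2: the random metric.* In case (i), take $r=k+1/4$. In case (ii), where $k\ge2$, take $k<r<s+(m+1)/2$.

Let $o_1,\dots,o_N$ be a maximal $\rho$-separated set, so that $N\lesssim\rho^{-m}$. Let $v_i\lesssim\rho^m$ be the volumes of its Voronoi cells. Define

$$h_i=h(\rho^{-1}\exp_{o_i}^{-1}\cdot),\qquad\chi_i=\chi(\rho^{-1}\exp_{o_i}^{-1}\cdot).$$

These functions are supported in the balls $B(o_i,\rho)$, which have bounded overlap. For a standard Gaussian vector $\zeta\in\mathbb R^N$, set

$$u=\rho^r\sum_i\sin(\zeta_i)h_i,\qquad g_\zeta=(1+u)^2g,\qquad d_\zeta=d_{g_\zeta}.$$

For every $\zeta$ and each fixed $j$, we have $\|u\|_{C^j}\lesssim\rho^{r-j}$. Thus $g_\zeta\to g$ in $C^k$ as $\rho\to0$. Define $F=(F_1,\dots,F_N)$ by

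$$F_i(\zeta,x)=e^{1/2}v_i\rho^{1-m-r}\int\Delta\chi_i(a)\,\varphi(d_\zeta(a,x))\,\mathrm{dvol}(a).$$

Since $\int\Delta\chi_i=0$, each $F_i(\zeta,\cdot)$ belongs to $V_{g_\zeta}$.

The function $d_\zeta(a,x)$ is Lipschitz in $\zeta$. It is touched from above by the length of any fixed minimal $g_\zeta$-geodesic $\gamma_\zeta(a,x)$. Hence $F$ is bounded and Lipschitz in $\zeta$, and its weak derivative is the matrix

$$D_{ij}(\zeta,x)=e^{1/2}v_i\rho^{1-m}\cos\zeta_j\int\Delta\chi_i(a)\,\varphi'(d_\zeta(a,x))\int_{\gamma_\zeta(a,x)}h_j\,\mathrm ds\;\mathrm{dvol}(a).\tag{9}$$

This formula makes sense for every $(\zeta,x)$, since the geodesic is unique for almost every $a$.

*Step 3: two deterministic bounds.* Put $\kappa^2=1+\rho^{r-2}$. The curvature of $g_\zeta$ is $O(\kappa^2)$, and $\nabla u$ is bounded. By (F5) and the conformal transformation rule for the Laplacian,

$$\Delta d_\zeta(\cdot,x)\le C\{\kappa+1/d_\zeta(\cdot,x)\}.$$

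The right side has integral $O(\kappa)$ because $m\ge2$. The left side has total mass zero, so it is a measure of total variation $O(\kappa)$. The same holds for $\Delta\varphi(d_\zeta)=\varphi'(d_\zeta)\Delta d_\zeta+\varphi''(d_\zeta)|\nabla d_\zeta|^2$.

The numbers $f_i=\int\Delta\chi_i\,\varphi(d_\zeta(\cdot,x))\,\mathrm{dvol}$ therefore satisfy $\sum_i|f_i|\lesssim\kappa$. One integration by parts also gives $|f_i|\lesssim\rho^{m-1}$. Thus $\sum_if_i^2\lesssim\kappa\rho^{m-1}$, and

$$|F(\zeta,x)|\lesssim\kappa^{1/2}\rho^{(m+1)/2-r}.\tag{10}$$

Next put $t_j(a,x)=\rho^{-1}\int_{\gamma_\zeta(a,x)}|h_j|\,\mathrm ds$. A minimal geodesic spends length $O(\rho)$ in a $\rho$-ball, so $t_j\lesssim1$. Bounded overlap gives $\sum_jt_j\lesssim\rho^{-1}$. By (9),

$$|D_{ij}|\lesssim\int_{B(o_i,\rho)}t_j(a,x)\,\mathrm{dvol}(a).\tag{11}$$

Hence $|D_{ij}|\lesssim\rho^m$ and $\sum_j|D_{ij}|\lesssim\rho^{m-1}$. Summing over $i$ yields

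$$\|D(\zeta,x)\|_{\rm HS}^2\lesssim\rho^{m-1}.\tag{12}$$

*Step 4: the trace converges to the direction feature.* Take $\rho=2^{-n}$ and draw $\zeta$ independently for each $n$. We have $\mathbb E\cos\zeta_i=e^{-1/2}$ and $\sum_iv_i^2\lesssim\rho^m$. Chebyshev's inequality, the Borel–Cantelli lemma and separability of $C(\mathcal M)$ show that, almost surely,

$$\sum_ie^{1/2}v_i\cos(\zeta_i)\,\delta_{o_i}\longrightarrow\mathrm{vol}\quad\text{weakly}.\tag{13}$$

Write $D_{ii}(\zeta,x)=e^{1/2}v_i\cos(\zeta_i)S_n(o_i,x)$. The functions $S_n$ are uniformly bounded.

Let $x_n\to x$, and let centers $o_{i_n}$ converge to $a\notin\operatorname{Cut}(x)\cup\{x\}$. By Lemma A.1, the minimal $g_\zeta$-geodesics from $B(o_{i_n},\rho)$ to $x_n$ converge in $C^1$ to the minimal $g$-geodesic from $a$ to $x$. By minimality, they do not meet $\operatorname{supp}h_{i_n}$ after length $3\rho$. Rescaling (9) by $\rho$ in normal coordinates gives

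$$S_n(o_{i_n},x_n)\longrightarrow\varphi'(d_g(a,x))\,\Psi(\theta_g(a,x)).$$

The limit is continuous in $a$ off the closed null set $\operatorname{Cut}(x)\cup\{x\}$. The weights $v_i$ give arbitrarily small limiting mass to small neighborhoods of that set. Therefore (13) implies $\operatorname{tr}D(\zeta,x_n)\to K_g\Psi(x)$. Since the sequence $x_n$ was arbitrary,

$$\|\operatorname{tr}D(\zeta,\cdot)-K_g\Psi\|_\infty\to0\quad\text{almost surely}.\tag{14}$$

*Step 5: case (i).* Let $G=\langle\zeta,F\rangle\in V_{g_\zeta}$. Since $r\ge5/4$, we have $\kappa^{1/2}\lesssim\rho^{-3/16}$. Since $k\le m/2$, we have $(m+1)/2-r\ge1/4$. By (10), (12) and (F6), for every $x$ and every finite $p\ge2$,

$$\|G(x)-\operatorname{tr}D(\zeta,x)\|_{L^p}\le C_p'\,\rho^{1/16}.$$

Take a $\rho^{r+2}$-net of $\mathcal M$ with $O(\rho^{-m(r+2)})$ points. For large $p$, Markov's inequality and the Borel–Cantelli lemma show that $|G-\operatorname{tr}D|\le\rho^{1/32}$ on the net for all large $n$, almost surely.

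The Lipschitz constant of $G$ in $x$ is at most $C\rho^{m-1-r}\sum_i|\zeta_i|$, which is almost surely $O(\rho^{-1-r})$. Together with (14) and continuity of $K_g\Psi$, this gives $\|G-K_g\Psi\|_\infty\to0$ almost surely. Almost every realization provides the required $g_n$ and $G_n$.

*Step 6: case (ii).* Now $r>2$, so $\kappa\lesssim1$. Put $\sigma=s+(m+1)/2-r>0$. Choose $0<\xi<\min(1,\sigma/s)$ and set $\Lambda=\rho^{\xi-1}$. Let $E$ be the span of the Laplace eigenfunctions with eigenvalue at most $\Lambda^2$. Weyl's law gives $\dim E\lesssim\Lambda^m$.

Write $\overline F=\mathbb EF$. Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the orthogonal complement of $\{\int\overline F\,e\,\mathrm{dvol}:e\in E\}$. This projection is deterministic, and $\operatorname{rank}(I-\Pi)\lesssim\Lambda^m$. For $G=\langle\Pi\zeta,F\rangle\in V_{g_\zeta}$, we have

$$G-\operatorname{tr}D=\langle\zeta,\Pi\overline F\rangle+\big\{\langle\zeta,\Pi(F-\overline F)\rangle-\operatorname{tr}(\Pi D)\big\}-\operatorname{tr}\{(I-\Pi)D\}.\tag{15}$$

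We bound the three terms in the seminorm $\|f\|_*=\sup_{q\in\mathcal B_s}|\int fq\,\mathrm{dvol}|$.

The first term is orthogonal to $E$, so its seminorm is at most $C\Lambda^{-s}$ times its $L^2$ norm. By (10), its expected seminorm is $O(\Lambda^{-s}\rho^{(m+1)/2-r})=O(\rho^{\sigma-\xi s})$.

The second term has expected $L^2$ norm $O(\rho^{(m-1)/2})$, by (F6) and (12).

For the third term, use $g_\zeta$-polar coordinates about $a$. By (F5), $J(v,t)\lesssim(t/t')^{m-1}J(v,t')$ for $0<t'\le t<c(v)$. Exchanging the two integrations along each ray gives

$$\int t_j(a,x)\,\mathrm{dvol}(x)\lesssim\rho^{-1}\int|h_j(z)|\,d_g(a,z)^{1-m}\,\mathrm{dvol}(z)\lesssim\Big(\frac\rho{\rho+d_g(a,o_j)}\Big)^{m-1}.$$

The squares of the last expression sum over $j$ to $O(\log(1/\rho))$, because $m\ge2$. By (11), the matrix with entries $\int|D_{ij}|\,\mathrm{dvol}(x)$ has squared Hilbert–Schmidt norm $O(\rho^m\log(1/\rho))$. Since $|q|\le1$, the Cauchy–Schwarz inequality gives

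$$\|\operatorname{tr}\{(I-\Pi)D\}\|_*\lesssim\{\Lambda^m\rho^m\log(1/\rho)\}^{1/2}=\rho^{\xi m/2}\log^{1/2}(1/\rho).$$

All three bounds are summable along $\rho=2^{-n}$. By (14) and (15), $\|G-K_g\Psi\|_*\to0$ almost surely. □

## D PROOFS OF IDENTIFIABILITY AND SCAN CONSISTENCY

*Proof of Theorem 3.1.* We use a weak-* compact set $\mathcal B$ of signed measures. In (i), it is the total variation unit ball. In (ii), it consists of the measures with density in $\mathcal B_s$. In (iii), it consists of the measures with density in the closure of one of the bounded sets making up $\mathcal N$.

For $f\in C(\mathcal M)$ and $\delta>0$, define

$$\mathcal Z(f,\delta)=\{g\in\mathcal G^k:\text{ some }\nu\in\mathcal B\text{ has constant potential and }|\nu(f)|\ge\delta\},$$

with $k=\infty$ in (iii). This set is closed. Indeed, if $g_n\to g$ and $\nu_n\to\nu$ weak-*, then $d_{g_n}\to d_g$ uniformly and $U_{g_n}\nu_n\to U_g\nu$ pointwise.

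Suppose that $\mathcal Z(f,\delta)$ has nonempty interior. Smooth metrics are dense in $\mathcal G^k$, so the interior contains a smooth $g$ satisfying Theorem 3.2. Choose $\psi$ with

$$\sup_{\nu\in\mathcal B}|\nu(f-K_g\psi)|<\delta/2.$$

In cases (i) and (ii), Proposition 3.3 gives $g_n\to g$ in $\mathcal G^k$ and $G_n\in V_{g_n}$ with

$$\sup_{\nu\in\mathcal B}|\nu(G_n-K_g\psi)|\to0.$$

Passing from the reference volume to $\mathrm{vol}_g$ multiplies densities by a fixed smooth function, which changes only constants.

In case (iii), the interior contains all smooth metrics that are $C^{k'}$-close to $g$, for some finite $k'>m/2$. The densities of $\mathcal B$ lie in a multiple of $\mathcal B_{k'}$. Proposition 3.3(ii), with regularity $k'$ and $s=k'$, then gives the same conclusion.

In every case $g_n\in\mathcal Z(f,\delta)$ for large $n$. The corresponding measure $\nu_n$ annihilates $V_{g_n}$, so

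$$\delta\le|\nu_n(f)|=|\nu_n(f-G_n)|<\delta/2+o(1),$$

a contradiction. Hence $\mathcal Z(f,\delta)$ is nowhere dense.

Remove these sets for $f$ in a countable dense subset of $C(\mathcal M)$, for $\delta=1,1/2,1/3,\dots$, and, in (iii), for each of the countably many sets $\mathcal B$. Every nonzero measure in the stated class has a nonzero multiple in some $\mathcal B$. Every remaining metric therefore identifies the class. □

*Proof of Corollary 3.4. Step 1: bounds in terms of the contrast.* Condition on the landmarks and put

$$\Delta_L^2=L^{-1}\sum_{l\le L}\{U_g(P-Q)(a_l)\}^2.$$

The norms $\|X_i\|$ are bounded independently of $L$. The factor $\widehat v$ is common to all splits and permutations, and it is positive whenever a numerator in (1) is. It therefore suffices to study

$$M(j)=\Big\{\frac n{j(n-j)}\Big\}^{1/2}\Big\|\sum_{i\le j}(X_i-\overline X)\Big\|.$$

Separate the mean from the centered partial sums and apply Doob's inequality. On the trimmed range this gives

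$$\big|M(j)-\sqrt n\,\Delta_LH(j/n)\big|\le R_n,\qquad\mathbb ER_n^2\le C,\qquad H(t)=\frac{t\wedge t_*-tt_*}{\sqrt{t(1-t)}},$$

where $t_*=\tau/n$. Differentiating on each side of $t_*$ gives $H(t_*)-H(t)\ge c_\eta|t-t_*|$. Hence

$$\mathbb P(|\widehat\tau_n-\tau|>tn)\le\frac C{n\Delta_L^2t^2}.\tag{16}$$

Given the data, let $S_j$ be the partial sums of the $X_i-\overline X$ under a uniform permutation. Then $S_j/(n-j)$ is a martingale and $\mathbb E\|S_j\|^2\le Cj$. By Doob's inequality, the permuted maximum of $M$ over the trimmed range has bounded second moment.

Since $H(t_*)^2\ge\eta(1-\eta)$, the observed maximum strictly exceeds all $B$ permuted maxima with probability at least

$$1-\frac{C(B+1)}{n\Delta_L^2}.\tag{17}$$

On this event the p-value is $(B+1)^{-1}\le\alpha$.

*Step 2: lower bounds for the contrast.* In (i), the function $U_g(P-Q)$ is continuous and not identically zero. By the law of large numbers, $\Delta_{L_n}^2$ converges in probability to a positive constant. Then (16) and (17) give the conclusions.

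In (ii), the pairs with $W_1(P,Q)\ge\varepsilon$ form a weakly compact set. On it, $\|U_g(P-Q)\|_\infty$ is continuous and positive, so it has a minimum $\Delta>0$. These potentials have a common Lipschitz constant $C_0$. With $\delta=\Delta/(2C_0)$, every $\delta$-net contains a landmark whose contrast has absolute value at least $\Delta/2$. Thus $\Delta_L^2\ge\Delta^2/(4L)$ uniformly, and (16) and (17) finish the proof. □
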